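# A Bounded Error Term and Tighter Asymptotic Bounds for the Traveling Salesman Problem with Drone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Hwang and Kwon proved that the optimal makespan of the Traveling Salesman Problem with Drone (TSPD) on $n$ independent uniform points in the unit square is $\beta\sqrt n+o(\sqrt n)$ almost surely. For the speed-scaled Euclidean model with any fixed speed ratio $\alpha\ge1$, we reduce this error to order one. It has exponential tails uniformly in $n$, and its variance does not tend to zero. The proof shows that optimal solutions have few long drone flights and leave few large regions unvisited by the truck. We also extend the almost sure limit to every customer distribution on the square, raise the lower bound on $\beta$ for every $\alpha\ge1$, bound $\beta$ from above by finite-instance means, and identify its limit as $\alpha\to\infty$. For a rectilinear truck, we obtain the almost sure limit for general distributions and stronger lower bounds.

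## 1 Introduction

The probabilistic analysis of routing begins with the theorem of Beardwood, Halton and Hammersley (1959).

**Theorem 1 (BHH).** *For independent uniform points $X_1,X_2,\ldots$ in $[0,1]^2$, the optimal tour length satisfies $\mathsf{TSP}(\{X_1,\ldots,X_n\})/\sqrt n\to\beta_{\mathsf{TSP}}$ almost surely, where $\beta_{\mathsf{TSP}}$ is a positive constant.*

Dong and Cao (2026) proved that $0.6421\le\beta_{\mathsf{TSP}}\le0.8810$. The error in Theorem 1 is also well understood. The fluctuations of the tour length are of order one (Rhee and Talagrand, 1989), and its mean stays within a constant of $\beta_{\mathsf{TSP}}\sqrt n$ (Alexander, 1994; see also Redmond and Yukich, 1994).

We study the TSPD, in which a truck launches and recovers a drone at customer locations (Murray and Chu, 2015; Agatz et al., 2018). Carlsson and Song (2018) analyzed a related model that permits rendezvous anywhere on the truck route. The closest work to ours is Lee, Hwang and Kwon (2026). When both vehicles travel Euclidean distances and the drone is $\alpha\ge1$ times as fast as the truck, their result reads as follows.

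**Theorem 2 (Lee et al., 2026).** *Let $\mathsf{TSPD}_n$ be the optimal makespan on $n$ independent uniform points in $[0,1]^2$. Then $\mathsf{TSPD}_n/\sqrt n$ converges, almost surely and in mean, to a constant $\beta=\beta(\alpha)$, and*
$$\beta\ge\max\Big\{\frac{5}{4(\alpha+2)},\ \frac1{e\sqrt{2\pi}}\Big\}.\tag{1}$$

Theorem 2 gives no rate, and the arguments that give one for the TSP do not carry over. A new TSP customer can be attached to its nearest neighbor, but in the TSPD all nearby customers may be served by a drone from far away. Moreover, cutting a TSPD solution along a line destroys flights whose duration was hidden by the travel time of the truck.

We make three contributions for the model of Theorem 2. First, and mainly, we prove that for each $\alpha\ge1$ there are $C,c>0$ with
$$\mathbb P\big(|\mathsf{TSPD}_n-\beta\sqrt n|>u\big)\le Ce^{-cu}\qquad\text{for all }n\ge1,\ u\ge0,$$
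and that this order of error is optimal (Theorem 3). We also remove the uniformity assumption from the almost sure limit (Theorem 4). Second, we bound $\beta$ explicitly by the mean makespan at any finite size (Theorem 5) and identify $\lim_{\alpha\to\infty}\beta(\alpha)$. Third, we strengthen (1) for every $\alpha\ge1$ (Theorem 6). In particular, its second term rises from $0.1468$ to $0.2149$.

Section 2 collects standard tools, and Section 3 proves the limit theorems. Sections 4 and 5 treat upper and lower bounds, which Section 6 evaluates. Section 7 considers a rectilinear truck, and Section 8 concludes.

**Notation.** We write $\mathsf{TSPD}(\mathcal X)$ for the optimal makespan on $\mathcal X$, and $a_n=\mathbb E\,\mathsf{TSPD}_n$. Customers are labeled, so their locations may coincide. The Euclidean norm is $|\cdot|$, cardinality is $\#$, and $\|Z\|_q$ is the $L^q$ norm of a random variable $Z$. A *network* $H$ is a finite union of segments, with total length $\operatorname{len}(H)$. The constants $C,c>0$ depend only on $\alpha$ and may change from line to line.

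## 2 Preliminaries

We use three published inequalities.

**Lemma 1 (Few, 1955).** *Any $k$ points in a square of side $w$ lie on a path of length at most $w(\sqrt{2k}+7/4)$.*

**Lemma 2 (Boucheron et al., 2005, Theorems 2 and 4).** *Let $Z$ be a function of independent $X_1,\ldots,X_n$, and obtain $Z_i'$ by replacing $X_i$ with an independent copy. Suppose that $Z-Z_i'\le\Delta$ for all $i$ and a constant $\Delta>0$, and put $V=\sum_i\mathbb E[(Z-Z_i')_+^2\mid X_1,\ldots,X_n]$. Then*
$$\|Z-\mathbb EZ\|_q\le C\sqrt{q\|V\|_{q/2}+q^2\Delta^2}\qquad(q\ge2).$$

**Lemma 3 (McDiarmid, 1998).** *If a vector of $n$ independent coordinates lies in a set $A$ with probability at least $1/2$, then its Hamming distance from $A$ is at least $k$ with probability at most $2e^{-k^2/(2n)}$.*

We also use the standard Poisson approximation. For $n$ uniform points in a square of area $n$, the sample seen from one point converges locally to a unit-rate Poisson process. The distances $d_1\le d_2$ from that point to its two nearest neighbors converge in law and are uniformly integrable. In the limit they have joint density $4\pi^2d_1d_2e^{-\pi d_2^2}$. Hence $d_1/d_2$ has density $2u$ on $[0,1]$ and is independent of $d_2$, with $\mathbb Ed_1=1/2$ and $\mathbb Ed_2=3/4$.

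## 3 The TSPD Case

### 3.1 The TSPD Defined

We use the formulation of Lee et al. (2026). The truck follows a cycle that visits each customer of a set $T\subseteq\mathcal X$ once. The cycle is divided into paths, each with two distinct *ends*. A *ring* consists of one such path and at most one *drone node*. Every customer of $D=\mathcal X\setminus T$ is the drone node of exactly one ring.

A ring with truck length $l$, ends $a,b$ and drone node $x$ costs
$$\max\{l,\ (|a-x|+|x-b|)/\alpha\}.$$
A ring without a drone node costs $l$. The makespan is the sum of the ring costs, and it is zero if $\#\mathcal X\le1$. Every solution has $\#D\le\#T$. A ring of cost at most $t$ has diameter at most $(1+\alpha)t$, and its drone node is within $\alpha t$ of its ends.

### 3.2 Modifying a Solution

A *trail* is an open or closed polygonal walk of the truck with some non-overlapping subwalks, called *sorties*. A sortie has two distinct customers as its ends, serves a third as its drone node, and costs the same as a ring. The rest of the walk costs its length. The walk may repeat points and turn at non-customers. In a trail or a family of trails, we require drone nodes to be distinct from each other and from all ends. Two sorties may share an end only if one starts there at the moment the other finishes.

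We use four operations.

- **Shortcutting.** Suppose a closed trail has its ends and drone nodes in $\mathcal X$ and passes through all other customers of $\mathcal X$. Then it costs at least $\mathsf{TSPD}(\mathcal X)$. Indeed, keep one visit to each customer that is not a drone node, choosing the visit at which it is an end if there is one. Join the kept visits by segments.
- **Cancelling.** Removing the flight from a sortie does not increase the cost. Its drone node becomes an *orphan*.
- **Inserting.** If every component of a network $H$ meets a closed trail, the trail can cover $H$ by closed detours at extra cost at most $2\operatorname{len}(H)$. A detour at a shared end is placed inside the later sortie.
- **Joining.** Open trails whose endpoints lie on a connected network $H$ can be joined into one closed trail covering $H$, at extra cost at most $2\operatorname{len}(H)$. Pair the endpoints by paths in $H$. Take once each segment used an odd number of times, and take the other segments twice. With the trails regarded as single edges, this gives a connected Eulerian multigraph.

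Deleting $k$ customers leaves at most $2k$ orphans. Lemma 1 and insertion therefore recover the smoothness estimate of Lee et al.:
$$|\mathsf{TSPD}(\mathcal X\cup\mathcal Y)-\mathsf{TSPD}(\mathcal X)|\le C\sqrt{\#\mathcal Y}\qquad(\mathcal X,\mathcal Y\subset[0,1]^2).\tag{2}$$
The next lemma uses their idea of absorbing a truck edge into an adjacent ring.

**Lemma 4.** *If $\mathcal X$ lies in a square of side $w$ and is partitioned into $k$ sets $\mathcal X_j$, then*
$$\mathsf{TSPD}(\mathcal X)\le\sum_j\mathsf{TSPD}(\mathcal X_j)+w(\sqrt{2k}+4).$$

*Proof.* We may assume that $k\ge2$ and that no set is empty. Choose a ring end $v_j$ in an optimal solution for $\mathcal X_j$, or its only customer. By Lemma 1, we can order the sets so that the cycle $v_1\cdots v_k$ has length at most $w(\sqrt{2k}+4)$.

Follow solution $j$ from $v_j$ back to $v_j$, and then drive to $v_{j+1}$. If its last ring has a drone node, recover the drone at $v_{j+1}$ instead of $v_j$. Neither vehicle needs more than $|v_j-v_{j+1}|$ extra time. Shortcutting the resulting trail proves the claim. ∎

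The reverse inequality adapts the partitioning argument of Karp (1977).

**Lemma 5.** *Fix an optimal solution for $\mathcal X\subset[0,1]^2$ and a square grid of mesh $\delta\le1$ whose lines avoid $\mathcal X$. Let $O$ be the set of drone nodes whose rings are not contained in one cell. If a network $H$ connects every point of $O$ to $T$, then*
$$\sum_{\text{cells }Q}\mathsf{TSPD}(\mathcal X\cap Q)\le\mathsf{TSPD}(\mathcal X)+C/\delta+2\operatorname{len}(H).$$

*Proof.* Cancel the sorties serving $O$, and cut the truck route at the grid lines. If a cell contains the entire route, it already has a closed trail and contains no orphan. In every other cell $Q$ meeting the unit square, join the pieces using the network $\partial Q$. There are at most $C/\delta^2$ such cells, so this costs at most $C/\delta$. The part of $H$ inside $Q$ connects each orphan in $Q$ to $T\cap Q$ or to $\partial Q$. Insert its components that contain orphans, and shortcut. ∎

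### 3.3 The Structure of Optimal Solutions

In this subsection, the customers are $n\ge2$ independent uniform points in $\Omega=[0,R]^2$, where $R$ is the power of two with $R^2\le n<4R^2$. Fix an optimal solution, and let $h(z)=\operatorname{dist}(z,T)$. The letter $t$ ranges over $1,2,4,\ldots,R$, and a *$t$-square* is a dyadic subsquare of $\Omega$ of side $t$.

A $t$-square is *typical* if it contains at least $t^2/2$ customers and, for every power of two $u\ge t$, the concentric square of side $u$ contains at most $5u^2$ customers. By Chernoff's bound, it is atypical with probability at most $Ce^{-ct^2}$, even given the location of one customer. Let $\sigma(z)$ be the largest side of an atypical square containing $z$, or $1$ if there is none, and set
$$B=n+\int_\Omega\sigma(z)^2\,dz+\sum_i\sigma(X_i)^2 .$$
Each $\sigma(z)^2$ and $\sigma(X_i)^2$ has a uniformly exponential tail, so Minkowski's inequality gives
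$$\|B\|_q\le Cqn\qquad(q\ge1).\tag{3}$$

A customer is *$t$-local* if it belongs to $T$ or to a ring of cost at most $t$. A $t$-square is a *hole* if it contains fewer than $t^2/4$ such customers. Let $M_t$ be the number of holes of side $t$.

**Lemma 6.** $\ \sum_t t^4M_t+\int_\Omega h^2+\sum_ih(X_i)^2\le CB.$

*Proof.* The rings contained in a square of side $w$ with $k$ customers have total cost at most $Cw\sqrt k$. Otherwise we could improve the solution by deleting them and joining the remaining trails along the path of Lemma 1 through these $k$ customers.

Let $Q$ be a typical hole of side $t$. It contains at least $t^2/4$ drone nodes whose rings cost more than $t$. For a power of two $u\ge t$, those rings with cost in $(u,2u]$ lie in a concentric square of side $Cu$, which has at most $Cu^2$ customers. Their total cost is thus at most $Cu^2$, and their number is at most $Cu$.

Sum over $u<\eta t^2$, where $\eta=\eta(\alpha)>0$ is small. This accounts for at most $t^2/8$ drone nodes. Hence at least $t^2/8$ drone nodes in $Q$ have rings of cost more than $\eta t^2$. If $M_t'$ counts the typical holes of side $t$, then
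$$\sum_tt^4M_t'\le8\sum_tt^2\,\#\{r:\operatorname{cost}(r)>\eta t^2\}\le C\sum_r\operatorname{cost}(r)\le Cn,$$
where the last step uses Lemma 1. Atypical holes contribute at most $2\int\sigma^2$ to $\sum_t t^4M_t$.

If the $t$-square containing $z$ is not a hole, then $h(z)\le Ct$. Considering the largest hole containing $z$, we get
$$h(z)^2\le C\sigma(z)^2+C\sum_tt^2\,\mathbf 1\{z\text{ lies in a typical hole of side }t\}.$$
A typical hole has area $t^2$ and at most $5t^2$ customers. Integrating over $\Omega$ and summing over the customers completes the proof. ∎

Lemma 1 connects $k$ customers at cost $O(\sqrt{nk})$. Because holes are scarce, we can do better.

**Lemma 7.** *Let $S$ be a set of $k$ customers and $K\subset\Omega$ a nonempty closed set. Suppose that, for every $t$, each $t$-local customer outside $S$ is within $\alpha t$ of $K$. (This always holds for $K=T$.) Call a $t$-square far if its distance from $K$ exceeds $\alpha t$, and let $f_t$ be the number of far $t$-squares meeting $S$. Then every point of $S$ can be connected to $K$ by a network of total length at most*
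$$C\Big(k+\sum_ttf_t\Big)\le Ck^{3/4}B^{1/4}.\tag{4}$$

*Proof.* Join each point of $S$ to the center of its $1$-square. Join the center of each far square meeting $S$ to the center of its parent. Join to $K$ each center so reached whose square is not far. Since $\Omega$ is not far, this network has the required property, and its length obeys the first bound.

All $t$-local customers of a far $t$-square belong to $S$. Such a square is therefore a hole or contains at least $t^2/4$ points of $S$. By Lemma 6,
$$f_t\le\min\{k,CBt^{-4}\}+4k/t^2.$$
Splitting the sum at $t=(B/k)^{1/4}\ge1$ gives the second bound. ∎

Next we show that paths with many closely spaced customers must turn often. The *gain* of an interior vertex $v$ of a path, with neighbors $p$ and $p'$, is $|p-v|+|v-p'|-|p-p'|$. Given $\ell\ge1$, put
$$g=10^{-6}\ell^{-3},\qquad\theta=\log(10^3\ell^2),$$
and call $v$ a *bend* if its gain is at least $g$. The following estimate adds angles to the usual first-moment count of paths (see Aldous and Krikun, 2006).

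**Lemma 8.** *For a path $P$ through distinct customers, let $k(P)\ge1$ count its edges and $b(P)$ its bends. Then*
$$W=\sum_P\exp\big(k(P)-\operatorname{len}(P)/\ell-\theta b(P)\big)\quad\text{satisfies}\quad\mathbb EW\le Cn\ell^2 .$$

*Proof.* Describe a path by its first point, its edge lengths, its initial direction and its turning angles. A vertex with adjacent lengths $x,y$ and turning angle $\varphi\in[-\pi,\pi]$ has gain at least
$$\frac{xy(1-\cos\varphi)}{x+y}\ge\frac{2xy\varphi^2}{\pi^2(x+y)}.$$
Put $\psi(x)=\sqrt{1+\ell/x}$. The integral over this angle satisfies
$$\int_{-\pi}^{\pi}e^{-\theta\mathbf 1\{\text{bend}\}}d\varphi\le2\pi\sqrt{g(1/x+1/y)}+2\pi e^{-\theta}\le\frac{4\pi}{10^3\ell^2}\,\psi(x)\psi(y).$$
Each edge then contributes at most $\int_0^\infty\psi(x)^2e^{-x/\ell}x\,dx=2\ell^2$. Since $n/R^2<4$, the paths with $k$ edges contribute at most
$$n(4e)^k\,2\pi\Big(\frac{4\pi}{10^3\ell^2}\Big)^{k-1}(2\ell^2)^k=16\pi e\,n\ell^2\Big(\frac{32\pi e}{10^3}\Big)^{k-1}$$
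to $\mathbb EW$. The ratio of this geometric series is less than $1/2$. ∎

We can now bound the number of long flights. If long rings visit few customers, it pays to delete them. If they visit many, it pays to use the drone at their bends.

**Lemma 9.** *For $s\ge2$, the number $N$ of rings that have a drone node and cost at least $s$ satisfies $\mathbb EN\le Cns^{-10/7}$.*

*Proof.* Call these rings *long*, and take $\ell=s^{1/7}$. Let $\Lambda\ge Ns$ be their total cost. Let $m\ge N$ and $b$ be the total numbers of edges and bends on their truck paths. We may assume that $N\ge1$. We compare the optimal solution with two alternatives.

For the first, delete the long rings, and join the remaining trails along the path of Lemma 1 through the at most $2N$ ends. Let $K$ be the resulting closed walk, and let $S$ consist of the at most $3m$ customers of the deleted rings. Lemma 7 applies. After inserting its network, optimality gives
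$$\Lambda\le C\sqrt{nN}+Cm^{3/4}B^{1/4}.\tag{5}$$

For the second, cancel the sorties of the long rings but keep their truck paths. Lemma 7 connects the $N$ orphans to $T$ by a network of length at most $CN^{3/4}B^{1/4}$. For each orphan, *protect* one customer of $T$ to which it is connected.

On the path of a long ring, let $v_0$ be the first vertex and $v_1,v_2,\ldots$ the unprotected bends in order. For each $j\ge1$ such that $v_{3j}$ exists, create a sortie from $v_{3j-3}$ to $v_{3j}$ with drone node $v_{3j-2}$. The truck skips $v_{3j-2}$, and the flight is a shortcut of the old stretch with $v_{3j-1}$ omitted. Since $\alpha\ge1$, both vehicles need at least $g$ less time than the length of the old stretch.

The total saving is at least $g(b-3N)/3$. The protected customers remain on the route, so the network can be inserted. Optimality now gives
$$b\le3N+Cg^{-1}N^{3/4}B^{1/4}\le C\ell^3N^{3/4}B^{1/4}.\tag{6}$$

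Apply the inequality $x\le u+e^{x-u}$, with $u=\log(\ell^2s)$, to the exponent in Lemma 8 for each of the $N$ truck paths. Summing gives
$$m\le\Lambda/\ell+\theta b+Nu+\Xi,\qquad\text{where }\ \Xi=\frac{W}{\ell^2s},\quad\mathbb E\,\Xi\le\frac{Cn}s.$$
Put $\lambda=\Lambda/B$ and $\mu=m/B$. By (5), (6) and $N\le\Lambda/s$,
$$\lambda\le C\sqrt{\lambda/s}+C\mu^{3/4},\qquad \mu\le\frac\lambda\ell+C\ell^3\Big(\frac\lambda s\Big)^{3/4}\log s+\frac\Xi B .$$
By the first inequality, either $\lambda\le C/s$ or $\lambda^{4/3}\le C\mu$. In the latter case, according to which term of the second inequality is largest,
$$\lambda\le Cs^{-3/7},\qquad\lambda\le Cs^{-27/49}(\log s)^{12/7},\qquad\text{or}\qquad\lambda\le C(\Xi/B)^{3/4}.$$
In all cases, $\Lambda\le CBs^{-3/7}+C\,\Xi^{3/4}B^{1/4}$. Hölder's inequality and (3) give $\mathbb E\Lambda\le Cns^{-3/7}$, and we divide by $s$. ∎

### 3.4 The Error Term

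**Theorem 3.** *In the speed-scaled Euclidean model with $\alpha\ge1$ and independent uniform customers in $[0,1]^2$, there are constants $C,c>0$, depending only on $\alpha$, such that*
$$\mathbb P\big(|\mathsf{TSPD}_n-\beta\sqrt n|>u\big)\le Ce^{-cu}\qquad(n\ge1,\ u\ge0).$$
*In particular, $a_n=\beta\sqrt n+O(1)$, and $\mathsf{TSPD}_n=\beta\sqrt n+O(\log n)$ almost surely. Moreover, $\limsup_n\operatorname{Var}(\mathsf{TSPD}_n)>0$.*

*Proof.* **Fluctuations.** We work in $\Omega$. Let $O_i$ be the set of drone nodes of the rings having $X_i$ as an end. Then $\#O_i\le2$, and each drone node lies in two of these sets. Replace $X_i$ by $X_i'$, cancel the sorties having $X_i$ as an end or drone node, and insert $X_i'$ and $O_i$. The makespan increases by at most
$$2h(X_i')+2\sum_{x\in O_i}h(x).\tag{7}$$
Apply Lemma 2 to the negative of the makespan. We may take $\Delta=CR$, and Lemma 6 gives $V\le CB$. Using (3) and scaling back to the unit square, we obtain
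$$\|\mathsf{TSPD}_n-a_n\|_q\le Cq\qquad(q\ge2).\tag{8}$$

The two terms of (7) separately bound the cost of adding a customer and of deleting one. Averaging them and using Lemma 6 gives $a_{n\pm1}-a_n\le C/\sqrt n$. Hence $|a_j-a_n|\le C|\sqrt j-\sqrt n|\le C|j-n|/\sqrt n$ for all $j\ge0$. For a binomial variable $J$ with mean $n$, it follows that
$$|\mathbb Ea_J-a_n|\le C.\tag{9}$$

**Cutting.** Place on $\Omega$ a grid of mesh $\delta R$ with a uniform random shift, as in Arora (1998). Let $S_1$ be the set of drone nodes whose rings cost less than $2$. For $s=2,4,\ldots$, let $S_s$ consist of those whose rings have cost in $[s,2s)$. With $O$ as in Lemma 5, connect each set $O\cap S_s$ to $K=T$ by Lemma 7.

Points of $O\cap S_s$ are within $Cs$ of a grid line, and far squares meeting $S_s$ have side less than $2s$. Consider a point or far square counted on the left of (4) for $S_s$. It is also counted for $O\cap S_s$ with probability at most $Cs/(\delta R)$ over the shift. By (4), Hölder's inequality and Lemma 9, the expected total length of the networks is at most
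$$\sum_s\frac{Cs}{\delta R}\,\mathbb E\big[(\#S_s)^{3/4}B^{1/4}\big]\le\frac{Cn}{\delta R}\sum_{s=1,2,4,\ldots}s^{1-15/14}\le\frac{CR}\delta .$$
In the unit square, Lemma 5 therefore gives
$$\mathbb E\sum_Q\mathsf{TSPD}(\mathcal X\cap Q)\le a_n+C/\delta.\tag{10}$$

**The mean.** Take $k^2n$ customers and $\delta=1/k$. A cell inside the unit square contains a binomial number of uniform points, with mean $n$. By (9), its expected makespan is within $C/k$ of $a_n/k$. A shifted grid has at least $(k-1)^2$ such cells. Thus (10), together with Lemma 4 for the unshifted grid, yields
$$\frac{(k-1)^2}{k}(a_n-C)-Ck\ \le\ a_{k^2n}\ \le\ k(a_n+C)+Ck.$$
Divide by $k$ and let $k\to\infty$. Theorem 2 gives $|a_n-\beta\sqrt n|\le C$. The tail bound now follows from (8) and Markov's inequality with $q$ proportional to $u$. The Borel–Cantelli lemma gives the almost sure statement.

**Optimality.** Divide the unit square into $\lfloor\sqrt n\rfloor^2$ equal square cells. For a fixed $m\ge2$, let $Z$ count the sets of $m$ customers that share a cell. Indicators of disjoint sets are independent, and $j$ given customers share a cell with probability of order $n^{1-j}$. Hence $\mathbb EZ\ge c_mn$ and $\operatorname{Var}Z\le C_mn$, with positive constants depending on $m$.

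Let $A$ be the event that $X_1,\ldots,X_m$ share a cell. Given $A$, the point $X_1$ is uniform and independent of the other $n-m$ customers. Insert the cluster into an optimal solution for those customers. For large $n$, Lemmas 1 and 6 give
$$\mathbb E[\mathsf{TSPD}_n\mid A]\le a_{n-m}+C\sqrt{m/n}.$$
For infinitely many $n$ we have $a_n-a_{n-m}\ge\beta m/(4\sqrt n)$. Otherwise, summing along multiples of $m$ would give $a_n\le\beta\sqrt n/2+O(1)$ along that sequence. Choose $m$ with $\beta m/4\ge C\sqrt m+1$. For these $n$, exchangeability gives
$$\operatorname{Cov}(\mathsf{TSPD}_n,Z)=\mathbb EZ\,\big(\mathbb E[\mathsf{TSPD}_n\mid A]-a_n\big)\le-c_m\sqrt n.$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}(\mathsf{TSPD}_n)\ge c_m^2/C_m$. ∎

### 3.5 General Customer Distributions

**Theorem 4.** *Fix $\alpha\ge1$. Let $X_1,X_2,\ldots$ be independent with a common law on $[0,1]^2$ whose absolutely continuous part has density $f$. Then, almost surely,*
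$$\lim_{n\to\infty}\frac{\mathsf{TSPD}(\{X_1,\ldots,X_n\})}{\sqrt n}=\beta\int\sqrt f.$$

*Proof.* We first argue as in Rhee (1993). By (2) and Lemma 3, the makespan is within $C\sqrt{\varepsilon n}$ of its median except with probability at most $4e^{-\varepsilon^2n/2}$. It is also at most $C\sqrt n$, so it suffices to prove convergence of the means.

Changing the law by $\varepsilon$ in total variation changes the mean by at most $C\sqrt{\varepsilon n}$, by coupling and (2). It changes $\int\sqrt f$ by at most $\sqrt{2\varepsilon}$. We may therefore assume that $f$ is constant on each square of a finite partition, and that the singular part is carried by a compact null set $E$. Enlarge $E$ to include the boundaries of these squares.

Take a uniformly shifted grid of mesh $\delta$. It cuts a ring $r$ with probability at most $C\operatorname{cost}(r)/\delta$, so $\mathbb E\#O\le C\sqrt n/\delta$. In Lemma 5, let $H$ be the path of Lemma 1 through $O$ and one point of $T$. With Lemma 4, this gives
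$$\Big|\mathbb E\,\mathsf{TSPD}(\mathcal X)-\mathbb E\sum_Q\mathsf{TSPD}(\mathcal X\cap Q)\Big|\le C/\delta+Cn^{1/4}/\sqrt\delta.$$
By Theorem 2, a cell $Q$ disjoint from $E$ contributes $(\beta\int_Q\sqrt f+o(1))\sqrt n$, uniformly in the shift. The cells meeting $E$ have total area at most some $\omega(\delta)$ that tends to zero with $\delta$. By Lemma 1 and the Cauchy–Schwarz inequality, they contribute at most $C\sqrt{\omega(\delta)n}$ to the sum and at most $\sqrt{\omega(\delta)}$ to $\int\sqrt f$. Let $n\to\infty$ and then $\delta\to0$. ∎

## 4 Upper Bounds

### 4.1 Bounds from Finite Instances

One side of the estimate $a_n=\beta\sqrt n+O(1)$ holds with small explicit constants.

**Theorem 5.** *In the speed-scaled Euclidean model, for all $\alpha\ge1$ and $n\ge1$,*
$$\beta\le\frac{\sqrt{n+1}+1/2}{n}\,a_n+\sqrt{\frac2n}.$$

*Proof.* Take a Poisson process of rate $n+1$ in the plane. Its expected makespan in $[0,k]^2$ is $(\beta\sqrt{n+1}+o(1))k^2$ as $k\to\infty$. In each half-strip $[0,\infty)\times[j-1,j]$, $1\le j\le k$, form groups of $n$ consecutive points from left to right. Up to translation, the groups are independent and identically distributed.

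Let $U$ be the abscissa of point $n+1$ in a half-strip. It has mean $1$ and variance $1/(n+1)$. Given $U$, the first group is a uniform sample from a $U\times1$ rectangle. Its expected makespan is therefore at most
$$\mathbb E[\max\{1,U\}]\,a_n\le\Big(1+\frac1{2\sqrt{n+1}}\Big)a_n.$$
On average, at most $k(n+1)/n$ groups of a half-strip are completed within the square. By Wald's identity, their expected total makespan is at most $k(n+1)/n+1$ times this bound.

Apply Lemma 4 to the completed groups, treating the fewer than $nk$ remaining points as singletons. By Jensen's inequality, the expected extra cost is at most $(\sqrt{2(n+1)/n}+o(1))k^2$. Divide by $k^2\sqrt{n+1}$ and let $k\to\infty$. ∎

### 4.2 Fast-Drone Behavior

Let $b_n$ be the expected length of a shortest cycle through $\lceil n/2\rceil$ of $n$ uniform points in $[0,1]^2$. Theorem 1(a,b) of Aldous and Krikun (2006) shows that $b_n/\sqrt n$ converges to a constant $\beta_{1/2}\le\beta_{\mathsf{TSP}}/2$. Lee et al. used routes through half of the customers to obtain a lower bound. We show that this relaxation is exact in the limit.

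**Proposition 1.** *In the speed-scaled Euclidean model, $\lim_{\alpha\to\infty}\beta(\alpha)=\beta_{1/2}\le0.4405$.*

*Proof.* Since $\#T\ge n/2$, we have $\beta(\alpha)\ge\beta_{1/2}$. Conversely, for even $n\ge4$, take a shortest cycle through half of the customers and assign one of the others to each edge. This gives $a_n\le b_n+\sqrt2\,n/\alpha$. Substitute into Theorem 5, let $\alpha\to\infty$, and then let $n\to\infty$. The numerical bound follows from $\beta_{\mathsf{TSP}}\le0.8810$. ∎

## 5 Lower Bounds

In this section, the $n\ge6$ uniform customers lie in a square of area $n$. Let $L$ be the optimal makespan, so that $\mathbb EL/n\to\beta$. The truck length $L_T$ and the total flight length $L_D$ satisfy $L_T\le L$ and $L_D\le\alpha L$.

### 5.1 Existing Lower Bounds

Give each customer two *links*: its two truck edges if it lies in $T$, and its two flight segments if it lies in $D$. They lead to two distinct customers of $T$, so their total length is at least $Y=d_1+d_2$. This is how Lee et al. obtain the first term of (1). Their second term combines $\#T\ge n/2$ with a bound for the $k$-TSP. We keep their accounting by links and improve both terms.

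### 5.2 Cluster Lower Bound

We count links that leave whole clusters. Integration over distance thresholds has been used for spanning trees by Avram and Bertsimas (1992) and for the TSP by Dong and Cao (2026).

**Lemma 10.** *For $\alpha\ge1$, we have $\beta\ge1.285/(\alpha+2)$ and $\beta\ge1.423/(\alpha+2.4)$.*

*Proof.* Let $G_\rho$ be the graph joining customers at distance at most $\rho$, and let $k(\rho)$ be its number of components. Let $A_T(\rho)$ and $A_D(\rho)$ count the links longer than $\rho$ of customers in $T$ and $D$. Then
$$2L_T=\int_0^\infty A_T\,d\rho,\qquad L_D=\int_0^\infty A_D\,d\rho.$$
A component containing some but not all of $T$ contributes at least $2$ to $A_T$. A component consisting of $j$ drone nodes contributes $2j$ to $A_D$.

To estimate $k(\rho)$, we use the relative neighborhood graph (Toussaint, 1980). Discard an edge $xy$ whenever some customer is closer than $|x-y|$ to both $x$ and $y$. By induction on edge length, this does not change the components. The region concerned has area $\gamma|x-y|^2$, where $\gamma=2\pi/3-\sqrt3/2$. The number of components is at least $n$ minus the number of remaining edges, and at least the number of isolated vertices. Hence
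$$\liminf_n\frac{\mathbb Ek(\rho)}n\ge\max\Big\{1-\frac\pi{2\gamma}\big(1-e^{-\gamma\rho^2}\big),\ e^{-\pi\rho^2}\Big\}.\tag{11}$$
The integral of the first expression over $[0,1]$ is
$$I=1-\frac\pi{2\gamma}+\frac14\Big(\frac\pi\gamma\Big)^{3/2}\operatorname{erf}(\sqrt\gamma)>0.62409.$$

For the first claim, use $A_T+A_D\ge2(k(\rho)-1)$ when $\rho\le1$. When $\rho>1$, use $A_T+A_D\ge\sum_x(2-\deg x)_+$, with degrees taken in $G_\rho$. Fatou's lemma gives
$$(\alpha+2)\beta\ge2I+\int_1^\infty(2+\pi\rho^2)e^{-\pi\rho^2}d\rho>1.24818+0.03684>1.285.$$

For the second claim, we show that
$$\tfrac65A_T+A_D\ge\tfrac{12}5\big(k(\rho)-1\big)-\tfrac25\#\{x\in D:\deg x=0\}+\tfrac45\#\{x\in D:\deg x=1\}.$$
We check this by components. In a component meeting $T$, each drone node of degree one has a link longer than $\rho$, and the truck links contribute at least $12/5$ unless the component contains all of $T$. An isolated drone node contributes $2=12/5-2/5$. A component of $j\ge2$ drone nodes contributes $2j\ge12/5+4j/5$.

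A customer has degree zero for $\rho<d_1$ and degree one for $d_1\le\rho<d_2$. Integration therefore gives
$$\tfrac{12}5L_T+L_D\ge\tfrac{12}5\int_0^\infty(k(\rho)-1)\,d\rho-\tfrac25\sum_x\big(3d_1(x)-2d_2(x)\big)_+ .$$
In the Poisson limit, $\mathbb E(3d_1-2d_2)_+=\frac34\int_{2/3}^1(3u-2)\,2u\,du=\frac29$. Since $\int_1^\infty e^{-\pi\rho^2}d\rho>0.00609$, (11) yields
$$(\alpha+2.4)\beta\ge\tfrac{12}5(I+0.00609)-\tfrac4{45}>1.423.\qquad∎$$

### 5.3 Truncated Nearest-Neighbor Lower Bound

**Lemma 11.** *For $\alpha\ge1$, we have $\beta\ge0.2149$.*

*Proof.* Since $\#D\le n/2$, for every $\tau>0$,
$$2L_T\ge\sum_{x\in T}Y(x)\ge\sum_x\min\{Y(x),\tau\}-\tau n/2.$$
In the Poisson limit, conditioning on $d_1$ gives
$$\mathbb P(Y>y)=e^{-\pi y^2/4}+\int_0^{y/2}2\pi ue^{-\pi(y-u)^2}du=e^{-\pi y^2}+2\pi y\int_{y/2}^ye^{-\pi v^2}dv.$$
Consequently,
$$\mathbb E\min\{Y,\tau\}=\int_0^\tau e^{-\pi v^2}\big(1+\pi\min\{2v,\tau\}^2-\pi v^2\big)dv.$$
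At $\tau=1.2$ this Gaussian integral exceeds $1.0299$. Thus $2\beta\ge1.0299-0.6$. ∎

**Theorem 6.** *In the speed-scaled Euclidean model with $\alpha\ge1$,*
$$\beta\ge\max\Big\{\frac{1.285}{\alpha+2},\ \frac{1.423}{\alpha+2.4},\ 0.2149\Big\}.$$

*Proof.* Combine Lemmas 10 and 11. ∎

The first and third terms strictly exceed the two terms of (1).

## 6 Numerical Results

Table 1 compares our bounds with those of Lee et al. (2026). We ran no new simulations. For $n=10^4$, Theorem 5 gives
$$\beta\le1.00505\,a_n/\sqrt n+0.01415.$$
The mean makespan of any feasible heuristic is at least $a_n$. We therefore substitute the upper ends of the 95% confidence intervals that Lee et al. report for heuristic solutions of this size.

**Table 1.** Bounds on $\beta$ in the speed-scaled Euclidean model.

| | $\alpha=1$ | $\alpha=1.5$ | $\alpha=2$ | $\alpha=2.5$ | $\alpha=3$ |
|---|---|---|---|---|---|
| Upper: Lee et al. (Monte Carlo) | 0.7606 | 0.6544 | 0.6131 | 0.5829 | 0.5616 |
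| Upper: Theorem 5 with their data | 0.611 | 0.545 | 0.511 | 0.490 | 0.475 |
| Lower: Theorem 6 | 0.4283 | 0.3671 | 0.3234 | 0.2904 | 0.2635 |
| Lower: Lee et al. | 0.4167 | 0.3571 | 0.3125 | 0.2778 | 0.2500 |

Both upper rows are statistical statements that depend on sampling, whereas the lower rows are proved. The lower bound improves by about 3% to 5% at these speeds, and by 46% for $\alpha\ge6.52$. Proposition 1 and Theorem 6 place the fast-drone limit in $[0.2149,\,0.4405]$ without sampling. The previous analytical interval was approximately $[0.1468,\,0.7071]$.

## 7 The Rectilinear-Euclidean Mixed TSPD Model

Now let the truck travel $\ell_1$ distances, written $|\cdot|_1$, while the drone is as before. Lee et al. proved that the uniform limit $\beta^{\mathrm{mix}}$ exists and is at least $\max\{5/(4(\alpha+2)),\,1/(2e)\}$. The next bound is larger for every $\alpha\ge1$.

**Theorem 7.** *In the mixed model with $\alpha\ge1$, Theorem 4 holds with $\beta^{\mathrm{mix}}$ in place of $\beta$, and*
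$$\beta^{\mathrm{mix}}\ge\max\Big\{\frac{1.198}{\alpha+1.6},\ 0.269\Big\}.$$

*Proof.* Section 3.2 uses only the triangle inequality, Lemma 1, and the fact that the drone is at least as fast as the truck between any two points. Its conclusions therefore hold with different constants, and the proof of Theorem 4 is unchanged.

Let $\phi(v)=\min\{0.8|v|_1,|v|\}$. The total $\phi$-length of all links is at most $1.6L_T+L_D\le(\alpha+1.6)L$. The set $\{\phi\le1\}$ is the union of a disc and a diamond. With $w=5/(4\sqrt2)$, its area is
$$A=\tfrac{25}8+4\big(\arccos w-w\sqrt{1-w^2}\big)<3.4183.$$
In a Poisson process, the two smallest $\phi$-distances from a point have the law of $\sqrt{\pi/A}\,(d_1,d_2)$. Hence $(\alpha+1.6)\beta^{\mathrm{mix}}\ge\frac54\sqrt{\pi/A}>1.198$.

The unit $\ell_1$ ball has area $2$. The same scaling in the proof of Lemma 11 gives $\beta^{\mathrm{mix}}\ge0.2149\sqrt{\pi/2}>0.269$. ∎

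## 8 Concluding Remarks

For uniform customers in the speed-scaled Euclidean model, the formula $\beta\sqrt n$ predicts the optimal TSPD makespan up to an error of order one, as it does for the TSP. The reason is that optimality limits both the regions avoided by the truck and the number of long flights.

Several questions remain. The constants in Theorem 3 depend on $\alpha$, and we have not proved Gaussian tails. Lemma 8 uses the strict convexity of the Euclidean norm, so we do not claim Theorem 3 for a rectilinear truck. Finally, the gap in Table 1 is still substantial. Our lower bounds use only the total travel time of each vehicle, and accounting for waiting within individual rings is a natural next step.

## References

Agatz, N., Bouman, P. and Schmidt, M. (2018). Optimization approaches for the traveling salesman problem with drone. *Transportation Science* 52(4).

Aldous, D. and Krikun, M. (2006). Percolating paths through random points. *ALEA* 1. arXiv:math/0509492.

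Alexander, K. S. (1994). Rates of convergence of means for distance-minimizing subadditive Euclidean functionals. *Annals of Applied Probability* 4(3).

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45(5).

Avram, F. and Bertsimas, D. (1992). The minimum spanning tree constant in geometrical probability and under the independent model: a unified approach. *Annals of Applied Probability* 2(1).

Beardwood, J., Halton, J. H. and Hammersley, J. M. (1959). The shortest path through many points. *Proceedings of the Cambridge Philosophical Society* 55(4).

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Annals of Probability* 33(2).

Carlsson, J. G. and Song, S. (2018). Coordinated logistics with a truck and a drone. *Management Science* 64(9).

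Dong, Z. and Cao, J. (2026). New bounds for the Euclidean TSP constant. arXiv:2610.02809.

Few, L. (1955). The shortest path and the shortest road through $n$ points. *Mathematika* 2(2).

Karp, R. M. (1977). Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Mathematics of Operations Research* 2(3).

Lee, J. H., Hwang, T. and Kwon, C. (2026). Asymptotic bounds for the traveling salesman problem with drone. arXiv:2603.00328.

McDiarmid, C. (1998). Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer.

Murray, C. C. and Chu, A. G. (2015). The flying sidekick traveling salesman problem: optimization of drone-assisted parcel delivery. *Transportation Research Part C* 54.

Redmond, C. and Yukich, J. E. (1994). Limit theorems and rates of convergence for Euclidean functionals. *Annals of Applied Probability* 4(4).

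Rhee, W. T. (1993). A matching problem and subadditive Euclidean functionals. *Annals of Applied Probability* 3(3).

Rhee, W. T. and Talagrand, M. (1989). A sharp deviation inequality for the stochastic traveling salesman problem. *Annals of Probability* 17(1).

Toussaint, G. T. (1980). The relative neighbourhood graph of a finite planar set. *Pattern Recognition* 12(4).
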